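# The Cost of Forgetting in Re-Initialized Controller Rotations and the Value of a One-Bit Checkpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rotating among $n$ periodically re-initialized controllers shortens their exposure to attacks, but it also erases what they have learned about the plant. This work asks how much control power the erasure costs. The plant is linear, controllable, and observable, the sensor noise is white, and the authentication time is negligible. Suppose that the state matrix has positive trace and the relative degree is $r\ge2$. If no data are handed over, the least power that keeps the state mean-square bounded is of order $n^{2r-1}$, among all nonlinear, randomized, time-varying controllers. The constant is identified up to a factor depending only on $r$. If very fast attacks are rare, for instance if every attack needs a minimum time, handing over one bit reduces the power to $O(n\log n)$. No fixed number of bits improves on this by more than a polylogarithmic factor.

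**Keywords:** Cyber-Physical System; Redundancy; Re-Initialization; Checkpointing; Output Feedback; Fundamental Limits.

## 1 Introduction

A controller in a cyber-physical system (CPS) can be cleared of an undetected intruder by reloading it from a trusted image [2, 3]. Fu, Krishnamurthy, and Khorrami [1] combine this defense with redundancy. With $n$ controllers and re-initialization time $t_r$, each controller works for $t_r/(n-1)$ time units and is then replaced by a fresh one. In their stability analysis, only the authentication time limits $n$. They observe that dynamic controllers lose their states in this process, and they suggest checkpoints [4] as a remedy.

A checkpoint, however, is written by a possibly compromised controller and read by a clean one, so the defender wants it to be small. This paper asks how the necessary control power grows with $n$ when only $b$ bits survive each switch. For a linear plant with $\operatorname{tr}A>0$ and relative degree $r\ge2$, under the model of Sec. 2, the answer is as follows.

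| Checkpoint | Lower bound on power | Upper bound on power |
|---|---|---|
| none | $c\,n^{2r-1}$ | $O(n^{2r-1})$ |
| $b\ge1$ bits, $b$ fixed | $c\,n/(\log n)^{2^{b+1}-1}$ | $O(n\log n)$, if very fast attacks are rare |

The lower bounds hold even if no attack ever occurs. They are a cost of the defense itself.

Without noise, little memory is needed for stabilization, as shown with generalized hold functions [5], hybrid feedback [6], and recently with artificial delays for every controllable and observable plant [7]. Generalized holds are known to have sensitivity problems [8], but that analysis concerns a class of linear controllers. Our problem has a nonclassical information pattern, in which nonlinear controllers may gain by signaling through the plant [9]. The information-theoretic limits in [10–13] allow nonlinear controllers, but they concern the information acquired, whereas we restrict the information retained. Memoryless linear LQG controllers are optimized in discrete time in [14]. To our knowledge, neither growth law in the table was known.

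The proofs use several established ideas. The entropy accounting follows the tradition of [10, 11], and the comparison with a frozen-parameter law is in the spirit of [15]. The bound for $b\ge1$ uses a theorem of Steinke, Vadhan, and Wan [16], which is related to the coin problem [17]. The design for $b=0$ applies the Lie saturation method [18] to a variant of Brockett's problem [19, 20], and it equalizes growth rates as in stabilization by rotation [21]. The one-bit design is a quantized generalized hold [5].

The contributions are 1) an entropy balance that gives both lower bounds for arbitrary controllers, 2) a linear strategy without checkpoints that matches the first bound up to a factor depending only on $r$, and 3) a one-bit strategy that matches the second up to logarithms. Sec. 2 gives the models, Sec. 3 the strategies, and Sec. 4 the analysis. Examples appear in Sec. 5, and Sec. 6 concludes.

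## 2 CPS, Attack, and Checkpoint Models

### 2.1 The CPS Dynamics and Its Assumptions

We consider the linear plant of [1, Example 2] with Brownian disturbances and a noisy sensor:
$$dx=(Ax+Bu)\,dt+H\,dw,\qquad dy=Cx\,dt+dv. \tag{1}$$
Here $x\in\mathbb R^d$, $y\in\mathbb R^p$, and $H$ is arbitrary, possibly zero.

**Assumption 1.** $(A,B)$ is controllable and $(A,C)$ is observable. The standard Wiener processes $w,v$ and the centered nondegenerate Gaussian $x(0)$ are independent.

Let $g(t)=Ce^{At}B$ for all real $t$. The *relative degree* is the least $r\ge1$ for which $M=CA^{r-1}B\neq0$. The working period is $T=t_r/(n-1)$ with $t_r$ fixed. *Slot* $k$ is $[kT,(k+1)T)$, a *round* consists of $n$ slots, and $x_k=x(kT)$. Constants $c$ and those in $O(\cdot)$ do not depend on $n$.

### 2.2 The Adversary and Attack Model

**Ability:** The attacker hijacks the active controller at time $t_a\in[0,\infty]$ after its slot begins. If $t_a<T$, the attacker chooses the input for the rest of that slot, subject to $|u|\le u_{max}$, and also chooses the outgoing checkpoint. These choices are nonanticipative and otherwise arbitrary. Attacks are never detected.

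**Assumption 2.** The attack times of different slots are i.i.d. and independent of the other sources of randomness, and $q=\mathbb P(t_a>0)>0$.

The next assumption is needed only in Theorem 4.

**Assumption 3.** For every $k$, $\mathbb P(t_a\le s)=O(s^k)$ as $s\to0$.

It holds if attacks have a positive minimum duration or a log-normal duration.

### 2.3 The Defender and Checkpoint Model

**Ability:** The controller of slot $k$ reads a checkpoint $m_k\in\{1,\dots,S\}$, where $S=2^b$ and $m_0$ is fixed. It observes the sensor during its own slot only, and it writes $m_{k+1}$ at the end. The authentication time is zero.

Since the controller knows its own input, it can form
$$y_k(s)=y(kT+s)-y(kT)-\int_0^s\!\!\int_0^t g(t-\tau)u(kT+\tau)\,d\tau\,dt .$$
With $v_k,w_k$ denoting the noise increments from time $kT$, this signal satisfies
$$dy_k(s)=C\Big(e^{As}x_k+\int_0^se^{A(s-\tau)}H\,dw_k(\tau)\Big)ds+dv_k(s). \tag{2}$$
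A *policy* specifies the command at age $s$ as a measurable function of $k$, $s$, $m_k$, $y_k|_{[0,s]}$, and an independent random seed shared by all controllers. It specifies $m_{k+1}$ in the same way. This covers every feedback law whose loop equation has a unique causal solution. The defender's input has no amplitude bound.

**Goal:** The defender must ensure $\sup_t\mathbb E|x(t)|^2<\infty$ under every attack. Let $P_b(n)$ be the infimum, over such policies, of the worst-case power
$$\sup_{\text{attacks}}\ \limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|u(s)|^2ds .$$
With $a_+=\max(a,0)$, the results for $b=0$ involve the constant
$$\Lambda=2r(2r-1)\big((r-1)!\big)^2\,\frac{(\operatorname{tr}A)_+^2}{q\,\|M\|_F^2}. \tag{3}$$

## 3 The Proposed Control Strategies

Both strategies use $n$ fixed programs, one for each position in the round.

**Without a Checkpoint:** A *schedule* is a piecewise constant family of gains $K_0(t),\dots,K_{r-1}(t)$ on a finite interval. Its transition matrix is that of
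$$\dot x=\Big(A+B\sum_{j<r}K_j(t)CA^j\Big)x .$$
Let $\ell_j$ be the multiple of the degree-$j$ Legendre polynomial on $[0,1]$ with $\int_0^1\ell_j(t)t^j\,dt=j!$. Then $\|\ell_j\|_{L^2}^2=(2j+1)\big((2j)!/j!\big)^2$.

> **Algorithm 1.** Given a schedule on $[0,t_r]$, controller $i\in\{0,\dots,n-1\}$ does the following at age $s$.
>
> 1. Estimate $CA^jx_k$ by $\hat z_j(s)=s^{-j-1}\int_0^s\ell_j(t/s)\,dy_k(t)$, for $j<r$.
> 2. Apply $u=\dfrac{2r}{q}\Big(\dfrac sT\Big)^{2r-1}\sum_{j<r}K_j(it_r/n)\,\hat z_j(s)$.

**With One Bit:** After rotating $y$ and dropping its pure-noise components, we may assume that $C$ has full row rank $p$. As in the construction of a reduced-order observer, choose coordinates $x=(\xi,\eta)$ with $\xi=Cx$ in which the block $A_{22}$ is Hurwitz. Let $\iota_i$ be the unit vector of the coordinate $\xi_i$.

Divide each round into $N_s$ *stages* of consecutive slots, as equally as possible, where $N_s$ is a fixed multiple of $p$. An input has *displacement* $\int e^{-As}Bu\,ds$, with $s$ measured from the start of the stage.

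> **Algorithm 2.** Given a range $R$, in stage $j$ put $i=1+(j\bmod p)$.
>
> 1. The first controller applies $u=0$ for half of its slot and computes the $i$th component $\hat y_j$ of $(2/T)y_k(T/2)$.
> 2. It writes the bit $\sigma_j=\operatorname{sign}\hat y_j$ and computes the overflow $o_j=\sigma_j(|\hat y_j|-R)_+$.
> 3. In the rest of its slot, it applies the minimum-energy input with displacement $-o_j\iota_i$.
> 4. The other controllers of the stage pass the bit on. Together they apply $\sigma_j$ times the stored minimum-energy input with displacement $-(R/2)\iota_i$.

Step 3 is expensive, but $R$ will be chosen so that it is rarely active.

## 4 Analysis of the Defenses

### 4.1 An Entropy Balance for Arbitrary Policies

For the lower bounds, let the attacker output zero and write a fixed checkpoint. Fix a policy that keeps the state mean-square bounded with power $P<\infty$. Define $\mathcal E_k=\mathbb E\int_0^T|u(kT+s)|^2ds$ and
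$$\alpha_T^2=\int_0^T\mathbb P(t_a>s)\int_0^s\|g(-\tau)\|_F^2\,d\tau\,ds,\qquad \beta_T=\int_0^T\!\!\int_0^T\|g(t-s)\|_F^2\,dt\,ds .$$

We first reduce each slot to one Gaussian observation. Let $W=\int_0^Te^{A^\top t}C^\top Ce^{At}dt$, which is positive definite, and put
$$\varepsilon_k=W^{-1}\int_0^Te^{A^\top t}C^\top dv_k(t),\qquad v_k^\perp(s)=v_k(s)-\int_0^sCe^{At}dt\ \varepsilon_k .$$
These are jointly Gaussian and uncorrelated, hence independent, and $\varepsilon_k\sim N(0,W^{-1})$.

Let $\Xi$ consist of $w$, the seed, the attack times, and all $v_k^\perp$. All densities below are conditional on $\Xi$. The symbol $h$ denotes entropy conditional on $\Xi$, relative to Lebesgue measure for states and counting measure for checkpoints. Expectations include an average over $\Xi$. Mean-square boundedness gives $\sup_kh(x_k)<\infty$.

By (2), given $\Xi$, the record $y_k$ is a function of $x_k+\varepsilon_k$. Hence $m_{k+1}$ and $D_k=\int_0^Te^{-As}Bu(kT+s)\,ds$ are functions of $(m_k,x_k+\varepsilon_k)$. Start at any slot, renumber it as slot $0$, and set
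$$z_k=x_0+\sum_{j<k}e^{-AjT}D_j,\qquad \nu_k=e^{-AkT}\varepsilon_k,\qquad W_k=e^{A^\top kT}We^{AkT}.$$
The difference $x_k-e^{AkT}z_k$ is a function of $\Xi$, so
$$h(x_k)=h(z_k)+kT\operatorname{tr}A. \tag{4}$$
Given $\Xi$, both $z_{k+1}-z_k$ and $m_{k+1}=f_k(m_k,z_k+\nu_k)$ are functions of $(m_k,z_k+\nu_k)$. The noise $\nu_k\sim N(0,W_k^{-1})$ is independent of $(z_k,m_k)$.

**Lemma 1.** *Let $\pi_k(\cdot|z)$ be probability vectors, measurable in $(z,\Xi)$ and bounded below by a positive constant. Suppose that, for some $\lambda\in(0,1]$,*
$$\pi_{k+1}(m'|z)\ge\lambda\sum_m\pi_k(m|z)\,\mathbb P\big(f_k(m,z+\nu_k)=m'\mid\Xi\big). \tag{5}$$
*Then $\Psi_k=h(z_k,m_k)+\mathbb E\log\pi_k(m_k|z_k)$ satisfies*
$$\Psi_{k+1}\ge\Psi_k+\log\lambda-\alpha_T\sqrt{\mathcal E_k}-\tfrac12\beta_T\mathcal E_k+\mathbb E\log\frac{\pi_k(m_k|z_{k+1})}{\pi_k(m_k|z_k)}. \tag{6}$$

**Proof:** Let $p_k$ and $\gamma$ be the densities of $(z_k,m_k)$ and $\nu_k$. Write $\hat z=z_k+\nu_k$ and $D=z_{k+1}-z_k$. The map $(z,m,\hat z)\mapsto(z+D(m,\hat z),m,\hat z)$ preserves volume. Thus $(z_{k+1},m_k,\hat z)$ has a density, whose value at the sample point is $p_k(z_k,m_k)\gamma(\nu_k)$. Compare this density with
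$$Q(z',m,\hat z)=p_{k+1}(z',m')\,\frac{\lambda\,\pi_k(m|z')\,\gamma(\hat z-z')}{\pi_{k+1}(m'|z')},\qquad m'=f_k(m,\hat z).$$
By (5), $Q$ has total mass at most one. Gibbs' inequality gives
$$\Psi_{k+1}\ge h(z_k,m_k)+\log\lambda+\mathbb E\log\pi_k(m_k|z_{k+1})+\mathbb E\log\frac{\gamma(\nu_k-D)}{\gamma(\nu_k)} .$$
Starting from the Gaussian initial state, this inequality shows inductively that no entropy equals $-\infty$. Finite second moments exclude $+\infty$.

The last term equals $\mathbb E[\varepsilon_k^\top WD_k]-\frac12\mathbb E[D_k^\top WD_k]$. By Cauchy–Schwarz,
$$\mathbb E[D_k^\top WD_k]=\mathbb E\int_0^T\Big|\int_0^Tg(t-s)u(kT+s)\,ds\Big|^2dt\le\beta_T\mathcal E_k .$$
Since the input is independent of future sensor noise,
$$\mathbb E[\varepsilon_k^\top WD_k]=\int_0^T\mathbb E\Big[u(kT+s)^\top\int_0^sg(t-s)^\top dv_k(t)\Big]ds .$$
The input vanishes on $\{t_a\le s\}$, and $t_a$ is independent of $v_k$. Cauchy–Schwarz and the Itô isometry therefore bound the modulus of this expression by $\alpha_T\sqrt{\mathcal E_k}$. $\square$

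### 4.2 Performance Limit without a Checkpoint

**Theorem 1.** *Under Assumptions 1–2, if $\operatorname{tr}A>0$, then for every $n\ge2$,*
$$P_0(n)\ge\frac{T(\operatorname{tr}A)^2}{\alpha_T^2+\beta_TT\operatorname{tr}A}. \tag{7}$$
*In particular, $\liminf_{n\to\infty}T^{2r-1}P_0(n)\ge\Lambda$.*

**Proof:** Apply Lemma 1 with $S=1$, $\pi_k\equiv1$, and $\lambda=1$. By (4),
$$h(x_{k+1})-h(x_k)\ge T\operatorname{tr}A-\alpha_T\sqrt{\mathcal E_k}-\tfrac12\beta_T\mathcal E_k .$$
Average over $k$. Since $h(x_k)$ is bounded above and the square root is concave, we get $T\operatorname{tr}A\le\alpha_T\sqrt{TP}+\frac12\beta_TTP$. Hence
$$\sqrt{TP}\ge\frac{2T\operatorname{tr}A}{\alpha_T+\sqrt{\alpha_T^2+2\beta_TT\operatorname{tr}A}} .$$
The squared denominator is at most $4(\alpha_T^2+\beta_TT\operatorname{tr}A)$, which gives (7).

Finally, $g(t)=Mt^{r-1}/(r-1)!+O(|t|^r)$. Thus $\beta_T=O(T^{2r})$ and
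$$\alpha_T^2=\frac{(q+o(1))\,\|M\|_F^2\,T^{2r}}{2r(2r-1)((r-1)!)^2}.\qquad\square$$

**Remark 4.1.** A power budget therefore limits the number of controllers that can be rotated. A positive authentication time only restricts the policy, so (7) remains valid in that case.

### 4.3 Performance of Algorithm 1

The noise in Algorithm 1 is dominated by the estimate multiplied by $K_{r-1}$. The next lemma shows that every volume-preserving transformation can be carried out with negligible use of this gain. Define the *price* of a schedule of duration $\tau$ as $\tau+\int_0^\tau\|K_{r-1}\|_F^2dt$.

**Lemma 2.** *Under Assumption 1, if $r\ge2$, then every real $d\times d$ matrix of determinant one is a limit of transition matrices of schedules whose prices tend to zero.*

**Proof:** Let $\operatorname{pr}(G)$ be the infimum of the lower limits of prices along sequences of schedules whose transition matrices tend to $G$. This function is lower semicontinuous, and $\operatorname{pr}(GG')\le\operatorname{pr}(G)+\operatorname{pr}(G')$. Set
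$$\rho(X)=\sup_{t>0}\operatorname{pr}(e^{tX})/t,\qquad \mathfrak l=\{X:\rho(X)=\rho(-X)=0\}.$$
Then $\rho$ is lower semicontinuous and positively homogeneous, and it is subadditive by the Lie product formula. For $X\in\mathfrak l$, we have $\rho(Y+X)=\rho(Y)=\rho(e^XYe^{-X})$. Hence $\mathfrak l$ is a Lie algebra. We use two rules.

- **(a)** If $\rho(Y_\kappa)$ is bounded and $Y_\kappa/\kappa\to Z$ as $\kappa\to\infty$, then $\rho(Z)=0$.
- **(b)** If $X\in\mathfrak l$, $\rho(Y)<\infty$, and $[X,[X,Y]]\in\mathfrak l$, then $[X,Y]\in\mathfrak l$.

Rule (a) is immediate. Rule (b) follows from (a), because $e^{\pm\kappa X}Ye^{\mp\kappa X}\in Y\pm\kappa[X,Y]+\mathfrak l$.

Constant gains give $\rho(A+B\sum_jK_jCA^j)\le1+\|K_{r-1}\|_F^2$. By (a), $BKCA^j\in\mathfrak l$ for all $K$ and $j\le r-2$. If $X\in\mathfrak l$ is nilpotent of rank one, then $[X,[X,A]]=-2XAX$ is a multiple of $X$, so $[A,X]\in\mathfrak l$ by (b).

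*Step 1: a plane.* Choose $e_2\in\operatorname{im}B$ and a row $\varphi_1$ in the row space of $CA^{r-2}$ with $\varphi_1Ae_2=1$. Note that $\varphi_1e_2=0$. Put
$$\varphi_2=\varphi_1A,\qquad V=\operatorname{span}(e_2,Ae_2),\qquad U=\ker\varphi_1\cap\ker\varphi_2 .$$
Then $\mathbb R^d=V\oplus U$, and blocks will refer to this splitting. Let $e_1,e_2$ be the basis of $V$ dual to $\varphi_1,\varphi_2$, and let $E_{ij}=e_i\varphi_j$.

We have $E_{21}\in\mathfrak l$, and $[A,E_{21}]$ equals $E_0=E_{11}-E_{22}$ plus a multiple of $E_{21}$. So $E_0\in\mathfrak l$. Since $e^{-2t}e^{tE_0}Ae^{-tE_0}\to E_{12}$, rule (a) gives $\rho(E_{12})=0$. Thus $J=E_{12}-E_{21}$ has $\rho(J)=0$, and periodicity of $e^{tJ}$ gives $\rho(-J)=0$. Therefore $\mathfrak{sl}(V)\subset\mathfrak l$.

Conjugation by $e^{\pi J}=(-I_V)\oplus I_U$ preserves $\rho$. Hence taking the block-diagonal part preserves finiteness of $\rho$, and taking the off-diagonal part preserves $\mathfrak l$.

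*Step 2: each off-diagonal block of an element of $\mathfrak l$ belongs to $\mathfrak l$.* Since $E_{22}$ has the form $BKCA^{r-1}$, we have $\rho(A+\kappa E_{22})<\infty$ for all real $\kappa$. Let $A_U$ be the diagonal block of $A$ on $U$. By Step 1, $Y_\mu=\mu I_V\oplus A_U$ has finite $\rho$ for all real $\mu$.

The off-diagonal elements of $\mathfrak l$ are spanned by eigenvectors of $[E_0,\cdot]$ that lie in $\mathfrak l$. These have the form
$$X=e_i\psi+z\varphi_j,\qquad \{i,j\}=\{1,2\},\quad z\in U,\quad \psi|_V=0 .$$
The matrix $[X,Y_\mu]$ has the same form with the same $i,j$, and a product of two such matrices is a multiple of $E_{ij}$. So (b) gives $[X,Y_\mu]\in\mathfrak l$. Hence $[X,Y_1-Y_0]=z\varphi_j-e_i\psi\in\mathfrak l$, which separates the two blocks.

*Step 3: all blocks.* Let $Z=\{z\in U:z\varphi_1,z\varphi_2\in\mathfrak l\}$. By Step 2 and brackets with $\mathfrak{sl}(V)$, the $V\to U$ block of any element of $\mathfrak l$ has its image in $Z$. Apply this observation to three families.

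- The elements $[A,E_{12}]$ and $[A,E_{21}]$ show that $AV\subset V\oplus Z$.
- The elements $Bu\varphi_1$ show that $\operatorname{im}B\subset V\oplus Z$.
- The elements $[A,z\varphi_1]$ with $z\in Z$ show that $A_UZ\subset Z$.

Thus $V\oplus Z$ is $A$-invariant and contains $\operatorname{im}B$. Controllability gives $Z=U$. The transposed argument, using observability and the elements $e_2\theta^\top C\in\mathfrak l$ for $\theta\in\mathbb R^p$, shows that every $U\to V$ block lies in $\mathfrak l$.

Finally, $[z\varphi_1,e_1\psi]=z\psi-(\psi z)E_{11}$. Hence $\mathfrak l$ contains all traceless matrices, whose exponentials generate $SL_d(\mathbb R)$. $\square$

**Theorem 2.** *Under Assumptions 1–2, if $r\ge2$, then*
$$\limsup_{n\to\infty}T^{2r-1}P_0(n)\le\binom{2r-2}{r-1}^2\Lambda .$$
*The bound is approached by Algorithm 1, with $\sup_t\mathbb E|x(t)|^2=O(n^{2r-2})$.*

**Proof:** *The schedule.* Fix $\kappa>(\operatorname{tr}A)_+$. Put $K^*=-\kappa M^\top/\|M\|_F^2$ and $A^*=A+BK^*CA^{r-1}$, so that $\operatorname{tr}A^*=\operatorname{tr}A-\kappa<0$. By Lemma 2, for each $\epsilon\in(0,t_r)$ some schedule of price at most $\epsilon$ has a transition matrix within $\epsilon$ of $e^{t_r\operatorname{tr}A^*/d}e^{-t_rA^*}$. Precede it by the dynamics $\dot x=A^*x$ so that the total duration is $t_r$.

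As $\epsilon\to0$, the total transition matrix $\Phi$ tends to $e^{t_r\operatorname{tr}A^*/d}I$. Fix $\epsilon$ small. Then
$$\|\Phi\|<1,\qquad \frac1{t_r}\int_0^{t_r}\|K_{r-1}\|_F^2\,dt\le\frac{\kappa^2}{\|M\|_F^2}+\frac{\epsilon}{t_r}. \tag{8}$$

*One slot.* By (2), $\hat z_j(s)$ equals $(CA^j+O(s))x_k$ plus a centered Gaussian error. This error depends only on $(v_k,w_k)$ and has covariance $s^{-2j-1}(\|\ell_j\|_{L^2}^2I+O(s^2))$. Since $\mathbb P(t_a>s)\le q$, the part of the applied input due to these errors has mean power over the slot at most
$$\frac{2r}{q}\,T^{1-2r}\Big(\|\ell_{r-1}\|_{L^2}^2\,\|K_{r-1}(it_r/n)\|_F^2+O(T)\Big),\qquad i=k\bmod n. \tag{9}$$
The state obeys $x_{k+1}=(I+TF_k)x_k+\zeta_k+a_k$, where the attacker's contribution satisfies $|a_k|\le cT$. Given all attack times, the $\zeta_k$ are independent and centered, with second moments $O(T^{3-2r})$. The matrix $F_k$ depends only on the attack time in slot $k$, and
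$$F_k=A+\chi_kB\sum_jK_j(it_r/n)CA^j+O(T),\qquad \chi_k=q^{-1}\min(1,t_a/T)^{2r}.$$
The $F_k$ are independent and uniformly bounded, and $\mathbb E\chi_k\to1$.

*One round.* Let $\Pi$ be the product of the matrices $I+TF_k$ over a round. Its mean is an Euler product and tends to $\Phi$. Revealing the factors one at a time writes $\Pi-\mathbb E\Pi$ as a sum of $n$ martingale differences of size $O(T)$. Therefore $\mathbb E\|\Pi\|^2\to\|\Phi\|^2<1$.

The matrix $\Pi$ is independent of the state at the start of the round, and all partial products are uniformly bounded. For large $n$ and a fixed $\varrho<1$, it follows that
$$\|x_{(l+1)n}\|_{L^2}\le\varrho\,\|x_{ln}\|_{L^2}+O(T^{1-r}).$$
The same estimates within rounds and slots give $\sup_t\mathbb E|x(t)|^2=O(T^{2-2r})$.

The remaining parts of the input are bounded by $c|x_k|+u_{max}$, so their power is $o(T^{1-2r})$. Average (9) over a round and use (8) and Minkowski's inequality. Letting $\epsilon\to0$ and then $\kappa\downarrow(\operatorname{tr}A)_+$ proves the claim. $\square$

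**Remark 4.2.** For $r\ge2$, Theorems 1–2 show that $P_0(n)$ has order $n^{2r-1}$ if and only if $\operatorname{tr}A>0$. The plant order, the zeros, and the individual poles affect the leading constant by at most the factor $\binom{2r-2}{r-1}^2$.

### 4.4 Performance Limit with a Finite Checkpoint

A *width-$w$ program* reads $L$ signs once in a fixed order. It has $w$ states, and its transition maps may depend on the position. We use the following result [16, Theorem 1.5 of the arXiv version]. If $f:\{\pm1\}^L\to\{0,1\}$ is computed by such a program and $\sigma$ is uniform, then
$$\sum_{i=1}^L\big|\mathbb E[f(\sigma)\sigma_i]\big|\le c_w(\log 2L)^{w-2}. \tag{10}$$

**Theorem 3.** *Under Assumptions 1–2, if $\operatorname{tr}A>0$ and $b\ge1$ is fixed, then for some $c>0$ and all large $n$,*
$$P_b(n)\ge\frac{c\,n}{(\log n)^{2^{b+1}-1}} .$$

**Proof:** Divide time into blocks of $N=\lceil(\log S+3)/(T\operatorname{tr}A)\rceil$ slots, so that $NT=O(1)$. In one block, use the notation of Sec. 4.1 and fix $\Xi$.

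For a frozen $z$, consider the following chain on the checkpoint values. It starts uniformly and applies $f_j(\cdot,z+\nu_j)$ at step $j$. After each step, it is resampled uniformly with probability $1/N$. Let $\pi_k(\cdot|z)$ be its law after $k\le N$ steps. Then $\pi_k\ge1/(NS)$, and (5) holds with $\lambda=1-1/N$. We claim that, uniformly in $k,m,z,\Xi$ and the policy,
$$|\nabla_z\log\pi_k(m|z)|\le\Gamma:=c\sqrt T\,(\log n)^{S-1/2}. \tag{11}$$

Fix $k\ge1$, $m$, $z$, and a unit vector $\theta$. Write $\pi=\pi_k(m|z)$ and fix $L=\lfloor1/\pi\rfloor\le NS$. Run $L$ independent copies of the $k$-step chain in succession, and accept if one of them ends in $m$. The acceptance probability is $F=1-(1-\pi)^L$. Since $L(1-\pi)^{L-1}\ge1/(2e\pi)$, we have $|\partial_\theta\log\pi|\le2e\,|\partial_\theta F|$.

Differentiating the Gaussian densities gives
$$\partial_\theta F=\mathbb E\Big[\mathbf 1_{\rm accept}\sum_{j,l}\theta^\top W_j\nu_{j,l}\Big],$$
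where $\nu_{j,l}$ is the noise at step $j$ of copy $l$. Each summand has variance $\theta^\top W_j\theta\le cT$.

Write $\nu_{j,l}=\sigma_{j,l}\tilde\nu_{j,l}$, with independent uniform signs $\sigma_{j,l}$ and independent Gaussian copies $\tilde\nu_{j,l}$. Condition on the $\tilde\nu_{j,l}$, the initial states, and the resampling. Acceptance is then computed from the signs by a program of length at most $N^2S$ and width $S+1$, the extra state recording acceptance. By (10),
$$|\partial_\theta F|\le c(\log n)^{S-1}\,\mathbb E\max_{j,l}|\theta^\top W_j\tilde\nu_{j,l}|\le c(\log n)^{S-1}\sqrt{T\log n}.$$
This proves (11).

Now $\Psi_0\ge h(z_0)-\log S$, and $\Psi_N\le h(z_N)$ by Gibbs' inequality. Also, $N\log\lambda\ge-2$ for $N\ge2$, and $\mathbb E|z_{k+1}-z_k|\le c\sqrt{T\mathcal E_k}$. Summing (6) and using (4) and (11) gives
$$h(x_N)-h(x_0)\ge1-\sum_{k<N}\Big[(\alpha_T+c\Gamma\sqrt T)\sqrt{\mathcal E_k}+\tfrac12\beta_T\mathcal E_k\Big].$$
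Average over the blocks. Since $\alpha_T=O(T)$ and $\beta_T=O(T^2)$, we obtain
$$1\le c(\log n)^{S-1/2}\sqrt{TP}+cT^2P .$$
One of the two terms is at least $1/2$, and either case gives the theorem. $\square$

### 4.5 Performance of Algorithm 2

**Theorem 4.** *Under Assumptions 1–3, Algorithm 2 with suitable $N_s$ and $R$ has, for large $n$, both power and $\sup_t\mathbb E|x(t)|^2$ of size $O(n\log n)$. Hence $P_b(n)=O(n\log n)$ for every $b\ge1$.*

**Proof:** In this proof, $x_j$ is the state at the start of stage $j$. Put $\delta=t_r/N_s$. For large $n$, the stage durations satisfy $\delta_j\in[\delta/2,2\delta]$.

*A linear recursion.* Consider
$$x_{j+1}=e^{A\delta_j}\big(x_j-\iota_i(\bar c_ix_j+a_j)\big)+\Delta_j,\qquad \bar c_i=\frac2T\int_0^{T/2}\iota_i^\top e^{At}dt, \tag{12}$$
started from zero, with $|a_j|\le\bar a$ and $|\Delta_j|\le\bar\Delta$. First replace $\bar c_i$ by $\iota_i^\top$. Let $X$ and $Y$ be the maxima of $|x_j|$ and $|\xi_j|_\infty$ over a finite horizon. Each coordinate of $\xi$ is reset to $-a_j$ once every $p$ stages, so
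$$Y\le\bar a+c_1\delta(X+\bar a)+c_1\bar\Delta .$$
Moreover, $\eta_{j+1}=e^{A_{22}\delta_j}\eta_j+O(\delta(Y+\bar a)+\delta^2X+\bar\Delta)$. Since $A_{22}$ is Hurwitz,
$$X\le c_1(Y+\bar a+\delta X+\bar\Delta/\delta).$$
Here $c_1$ does not depend on $\delta$. Fix $\delta$ small enough that these inequalities give $Y\le\frac54\bar a+c\bar\Delta$ and $X\le c(\bar a+\bar\Delta)$.

Since $\bar c_i-\iota_i^\top=O(T)$, the omitted term can be absorbed into $a_j$. For large $n$, recursion (12) therefore satisfies
$$\sup_j|\bar c_ix_j|\le\tfrac32\bar a+c\bar\Delta,\qquad \sup_j|x_j|\le c(\bar a+\bar\Delta). \tag{13}$$
In particular, the norms of the coefficients of all $\Delta_l$ in $x_j$ have a uniformly bounded sum.

*The closed loop.* Define $\hat y_j$ and $o_j$ from (2), whether or not a hijack occurs. Then $\hat y_j=\bar c_ix_j+\vartheta_j$, where $\vartheta_j$ is a centered Gaussian of variance $O(n)$. Also, $o_j+\sigma_jR/2=\hat y_j+a_j$ with $|a_j|\le R/2$. So the closed loop obeys (12) with $\Delta_j=\Delta_j'+\Delta_j''$.

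The noise terms $\Delta_j'$ are independent centered Gaussians with second moments $O(n)$. We count $x(0)$ as an initial term of this kind. The term $\Delta_j''$ vanishes unless stage $j$ contains a hijack. A corrupted bit affects only that stage, because the next stage overwrites it.

Step 3 uses energy at most $cT^{1-2d}o_j^2$, by the short-time estimate for controllable systems [22]. For $R\ge\sqrt n$, it follows that
$$|\Delta_j''|\le c\,n^d(R+|x_j|+|\vartheta_j|)\,\mathbf 1_{\{\text{hijack in stage }j\}} .$$
This event is independent of $(x_j,\vartheta_j)$ and has probability at most $n\mathbb P(t_a\le T)$. By Assumption 3, $\|\Delta_j''\|_{L^2}\le\epsilon_n(R+\|x_j\|_{L^2})$, where $\epsilon_n$ decays faster than every power of $n$. The coefficient bound and induction on $j$ now give $\sup_j\|x_j\|_{L^2}\le cR$ for large $n$.

*The overflow.* By superposition and (13), $\hat y_j$ is the sum of three terms:

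- a term of modulus at most $3R/4$;
- a centered Gaussian of variance at most $c_2n$, with $c_2$ independent of $R$;
- a term of $L^2$ norm at most $c\epsilon_nR$.

Hence
$$\mathbb E\,o_j^2\le c\,n\,e^{-R^2/(32c_2n)}+c\epsilon_n^2R^2 .$$
Choose $R^2=64\,d\,c_2\,n\log n$. Then $\mathbb Eo_j^2=O(n^{1-2d})$, so Step 3 uses expected energy $O(1)$ per stage. Step 4 uses energy $O(R^2)$, and the attacker uses $O(1)$. These bounds give the stated power and also bound the state within each stage. $\square$

**Remark 4.3.** In view of the state bounds in Theorems 2 and 4, all four theorems also hold for the cost $|x|^2+|u|^2$.

## 5 Illustrative Examples

### 5.1 Example of a Negatively Damped Oscillator

Consider the transfer function $1/(s^2-s+1)$, with $H=0$ and no attacks. Here $\operatorname{tr}A=1$, $r=2$, and $M=1$. An uninterrupted observer-based controller that reflects both poles in the regulator and in the observer uses power $16$.

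For $t\ge0$, we have $|g(-t)|\le t$ and $|g(t)|\le te^{t/2}$. So (7) gives
$$P_0(n)\ge\frac{12}{T^3(1+2Te^T)} .$$
With the value $t_r=0.35$ used in [1], every policy without a checkpoint needs power above $140$ for $n=2$, and above $8.6\times10^4$ for $n=8$. As $n\to\infty$, all limit points of $T^3P_0(n)$ lie in $[12,48]$. With one bit, the optimal power lies between $cn/(\log n)^3$ and $O(n\log n)$.

### 5.2 Example of a Non-Minimum-Phase Plant

The plant $(s-1)/\big((s-2)(s+\frac12)^2\big)$ violates the parity interlacing condition, so no stable linear time-invariant controller stabilizes it. It nevertheless has $\operatorname{tr}A=1$, $r=2$, and $M=1$. The asymptotic bounds of Sec. 5.1 therefore apply unchanged, including the constants $12$ and $48$.

## 6 Conclusion

For controllable and observable linear plants with white sensor noise, positive trace, and relative degree $r\ge2$, a rotation of $n$ controllers without checkpoints needs power of order $n^{2r-1}$. If very fast attacks are rare, the optimal power is $n^{1+o(1)}$ for every fixed positive checkpoint size. Among checkpoints of fixed size, only the first bit changes the exponent.

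The exact constants and logarithmic factors remain open, as does the order of growth when $\operatorname{tr}A\le0$. Other open directions are checkpoints that grow with $n$ and one-bit strategies without Assumption 3.
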